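# Fixed-Parameter Resolution Proofs for (Weighted) Partial MaxSAT over Every Tractable Boolean Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Fu and Malik, and its weighted version WPM1 by Ansótegui, Bonet and Levy, solve MaxSAT by a sequence of SAT calls. After $k$ cores, a call may have to refute $m^k$ ways of relaxing $m$ constraints. We prove that resolution does this in size $2^{k^{O(k)}}m^{O(1)}$, for all weights and all choices of cores, over every finite Boolean language on the tractable side of the parameterized dichotomy of Kim, Kratsch, Pilipczuk and Wahlström. This covers Partial Max-2-SAT, MaxCut and Chain SAT. Over any other finite Boolean language, no proof system achieves size $f(k)m^{O(1)}$ with $f$ computable, even for the best choice of cores, unless W[1] ⊆ para-coNP.

## 1 Introduction

Many optimization problems are solved in practice by writing them as MaxSAT and passing a sequence of formulas to a SAT solver. The algorithm of Fu and Malik [10] finds an unsatisfiable core, adds a fresh blocking variable to each of its soft clauses, and requires exactly one of these variables to be true. Ansótegui, Bonet and Levy [3] proved it correct and extended it to weights. They found that it does well on many industrial instances and badly on most crafted ones. They suggested that its performance may depend on the connections between the cores as well as on their individual hardness.

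This leads to a precise question. After $k$ iterations the solver must refute every way of relaxing one clause in each of $k$ cores. Treating the cases one at a time may cost $m^k$, even when each is trivial. For which constraints can resolution, the proof system of clause-learning solvers [14], refute them all in size $f(k)m^{O(1)}$?

Earlier analyses of core-guided algorithms relate the cores of the relaxed formula to the original ones [4,11], show that some core sequences are exponentially harder than others [2], or model the algorithms by a calculus [6]. Parameterized proof complexity was started by Dantchev, Martin and Szeider [8]. It gives proofs of size $f(k)m^{O(1)}$ that a CNF with short clauses has no model with at most $k$ true variables [5]. This does not apply here, because only the blocking variables are counted. Short refutations are also known under treewidth restrictions [7]. We know of no earlier bound of the required form for the calls on general 2-CNF formulas.

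Algorithms are better understood. Razgon and O'Sullivan [15] showed that Max-2-SAT is fixed-parameter tractable in the number of falsified clauses. Kim, Kratsch, Pilipczuk and Wahlström [13] classified all finite Boolean languages, using directed flow-augmentation [12]. That technique guesses properties of an unknown minimal cut, so it does not directly give resolution proofs. A refutation has to deal with arbitrary assignments and prove that the guesses are exhaustive. It also cannot afford to remember where all $k$ relaxed constraints are.

Our contributions are (i) a simulation that lets resolution compare the positions of relaxed constraints, at a logarithmic factor per comparison; (ii) an algorithm that uses such comparisons to refute the calls of Fu&Malik and WPM1 over every tractable language of [13]; and (iii) the resulting dichotomy, whose negative half follows from [13] and assumes W[1] ⊄ para-coNP. Under that assumption, whenever some proof system has fixed-parameter proofs for some choice of cores, resolution has them for every choice.

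We do not use the flow-augmentation theorem, but we borrow several ideas from [12,13]. These are the graph representation, raising a flow by adding arcs, the last vertex of a path reachable in the residual graph, ordering constraints by $2K_2$-freeness, and branching on the solution closest to the source. We also use iterative compression [16], a form of color-coding [1], and the view of refutations as dag-like protocols [17].

## 2 Preliminaries

A *language* $\Gamma$ is a finite set of nonempty Boolean relations. A formula over $\Gamma$ is a multiset of constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$. Each constraint is *hard*, or *soft* with a positive integer weight. The *cost* of the formula is the least weight violated by an assignment that satisfies the hard constraints. We write a constraint as the set of prime implicates of its relation, and add a blocking variable to all these clauses at once. When the relations are clauses, this is the setting of [3].

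WPM1 maintains weighted copies of the soft constraints. In each iteration it takes a *core*, a set of copies that is unsatisfiable together with the hard part. Let $w$ be the least weight in the core. Every copy in the core loses weight $w$ and is dropped if none is left. It is also duplicated, with weight $w$ and a fresh blocking variable. A hard constraint says that exactly one fresh variable is true. This lowers the cost by exactly $w$ [3, Lemmas 1 and 4]. Fu&Malik is the case of unit weights.

**Definition 1.** *A $k$-blocked formula over $\Gamma$ has disjoint nonempty sets $B_1,\dots,B_k$ of blocking variables. Each blocking variable is attached to one constraint, and at most $2^k$ variables of each $B_l$ are attached to the same one. The formula consists of $CNF(\sum_{b\in B_l}b=1)$ for every $l$, and of copies $c\vee\beta$. Here $c$ is a constraint over $\Gamma$ and $\beta$ is a possibly empty disjunction of blocking variables attached to $c$.*

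The working formula after $k$ iterations is $k$-blocked, and so is each of its cores together with the hard part. We assume that the cardinality encoding has polynomial size, and that $\bigvee B_l$ and the clauses $\neg b\vee\neg b'$, for distinct $b,b'\in B_l$, have polynomial-size resolution derivations from it. The pairwise encoding and the regular encoding used in [3] have these properties.

A relation is *bijunctive* if it is a conjunction of clauses with at most two literals. It is *IHS-B−* if it is a conjunction of negative clauses, positive units and implications, and *IHS-B+* is the dual notion. Its *Gaifman graph* joins two positions if some pair of values never occurs on them. Its *arrow graph* joins two positions if an implication between them is a prime implicate. A graph is *$2K_2$-free* if any two edges share a vertex or are joined by an edge.

**Definition 2.** *A language is tame if one of the following holds.*

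1. *All its relations contain the all-zero tuple, or all contain the all-one tuple.*
2. *All are bijunctive, with $2K_2$-free Gaifman graphs.*
3. *All are IHS-B−, or all are IHS-B+, with $2K_2$-free arrow graphs.*

For instance, clauses with at most two literals form a tame language. So do unit clauses together with the chain $x_1\to x_2\to\dots\to x_r$.

**Theorem 1 ([13]).** *Deciding whether some assignment violates at most $k$ constraints of a formula over $\Gamma$ is fixed-parameter tractable in $k$ if $\Gamma$ is tame, and W[1]-hard otherwise.*

A problem is in *para-coNP* if its negative instances have certificates that can be checked in time $f(k)n^{O(1)}$, with $f$ computable [9]. The inclusion W[1] ⊆ para-coNP would give such certificates for the absence of a $k$-clique.

In bounds we read $k$ as $\max(k,2)$. The constants in functions of $k$ may depend on $\Gamma$.

## 3 A Calculus for Blocking Variables

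Fix a $k$-blocked formula $\Phi$ of size $N$. An assignment that respects the cardinality constraints consists of values $x$ for the original variables and *pointers* $p_1,\dots,p_k$, where $p_l$ is the true variable of $B_l$. An *atom* is an original variable or a statement "$p_l\in S$", with $S$ a fixed set.

Let $\kappa$ be a sufficiently large absolute constant. A decision tree is *local* if on each branch it reads at most $\kappa$ pointers completely and asks $k^{O(k)}$ further atoms. It has at most $T=2^{k^{O(k)}}N^\kappa$ branches. A statement about $(x,p)$ is local if a local tree decides it. The clauses of the copies are local, and they are *known* from the start. There is one inference rule.

> A local statement becomes known if there is a local tree such that, on each branch, the answers and at most $\kappa$ known statements imply it.

A *term* is a function of one pointer, or of one original variable, whose values are natural numbers with $L=O(\log N)$ bits. We number vertices, arcs and constraints so that they can be values, and we write $\infty$ for a large default value. A *test* on two terms has $2L+1$ outcomes. Either the terms are equal, or the outcome names the most significant bit where they differ and says which term has a 1 there. In particular, a test compares the terms.

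**Definition 3.** *A test refutation is a tree whose inner nodes are tests, with a child for every outcome. At each leaf, a contradiction is derived with the outcomes on its branch as additional known statements. We say that the branch is closed.*

**Lemma 1.** *Suppose that $\Phi$ has a test refutation of depth $k^{O(k)}$, with $k^{O(k)}N^{O(1)}$ statements at each leaf. Then it has a resolution refutation of size $2^{k^{O(k)}}N^{O(1)}$.*

PROOF: A *box* is a conjunction of atoms and negated atoms. It restricts each $p_l$ to a set $S_l$ and fixes some original variables. Its clause consists of the blocking variables outside the sets $S_l$ and the original literals that it falsifies. A box is *refuted* once a subclause of its clause has been derived. A subbox of a refuted box is refuted. Empty boxes need no work, since their clause is a tautology or contains some $\bigvee B_l$.

If an atom splits a box into two refuted halves, we can refute the box in $O(N^2)$ steps. For a variable this is one resolution step. For a pointer, the halves have clauses $A\vee\bigvee S$ and $A\vee\bigvee S'$, with $S,S'\subseteq B_l$ disjoint. The first gives $A\vee\neg b'$ for every $b'\in S'$, using the clauses $\neg b\vee\neg b'$. These and the second give $A$.

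Give the outcome "equal" rank 0 and the trivial *witness*. Give an outcome that names bit $i\ge1$ rank $i$, with higher ranks for more significant bits. Its witness is the box that fixes this one bit in both terms. For a leaf $\nu$, let $X_\nu$ be the conjunction of the witnesses on its branch. We refute all $X_\nu$, in decreasing lexicographic order of their sequences of ranks. The leaf reached by always answering "equal" has the trivial box, so this yields the empty clause.

Fix $\nu$. For each statement in its derivation, and each branch $Y$ of a local tree on which the statement is false, we refute $X_\nu\wedge Y$. There are three cases.

- For a clause of $\Phi$, that clause is a subclause of the clause of $Y$.
- For an inferred statement, split the box along the tree of the inference and then along the trees of the premises. Each of the at most $T^{\kappa+1}$ pieces is empty or falsifies a premise.
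- For an outcome $o$, the branch $Y$ determines both terms, and hence another outcome $o'$. If $X_\nu\wedge Y$ is nonempty, these values satisfy the witness of $o$, so $o'$ has higher rank than $o$. Let $\nu'$ be the leaf that follows $\nu$ down to this test, takes $o'$, and then always takes "equal". Then $X_\nu\wedge Y\subseteq X_{\nu'}$, which is already refuted.

The last statement is a contradiction, so $X_\nu$ is refuted. A tree of depth $d$ has at most $(2L+1)^d\le 2^{O(d)}d!\,N$ leaves, because $(\ln N)^d\le d!\,N$. The bound follows. ■

**Lemma 2.** *Given terms $\sigma,\sigma_1,\dots,\sigma_h$, after $h$ tests there is a fixed set $S$ such that "$\sigma\in S$" and all the statements "if $\sigma_i\in S$ then $\sigma_i=\sigma$" are known.*

PROOF: Test $\sigma$ against each $\sigma_i$. Let $S$ contain the numbers that have all the bits which the witnesses prescribe for $\sigma$. ■

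Most inferences below follow one pattern. We read the few pointers named in the argument. After that, comparing any other term with one of theirs is an atom. We ask these atoms, and each unwanted answer contradicts a bounded number of known statements. Thus a statement may mention all $k$ pointers, provided that no single case of its proof needs many premises.

We also close a branch without comment when a bounded number of outcomes and known statements are inconsistent. In particular, tests can sort a list of terms, because a failure of transitivity involves only three outcomes.

## 4 A Refutation Algorithm

Let $\Gamma$ be tame. In case 1 of Definition 2, $\Phi$ is satisfiable. By symmetry, we are left with the *bijunctive case* and the *IHS case*, in which all relations are IHS-B−. In the bijunctive case we assume for now that we have an assignment violating at most $k+1$ constraints. We rename variables so that it is the all-zero assignment. Renaming does not change Gaifman graphs.

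We build a test refutation by describing what happens along an arbitrary branch. The branch will be closed, unless we find a model of $\Phi$. The first step turns the pointers into terms that select distinct constraints.

**Lemma 3.** *After $O(k^2)$ tests, every open branch has a set of constraints, at most $k+1$ terms $q_l$, called selectors, and disjoint fixed sets $D_l$ of constraints, with the following properties.*

- *(N1) One $D_l$ consists of the empty clause alone. All other clauses are units, implications or negative clauses. Within each remaining $D_l$ the constraints have the same relation, which is a relation of $\Gamma$ up to renaming.*
- *(N2) It is known that $q_l\in D_l$, and that each constraint is satisfied by $x$ or is selected, that is, equal to some $q_l$.*
- *(N3) If $c_l\in D_l$ for every $l$, an assignment satisfying all constraints other than the $c_l$ yields a model of $\Phi$.*

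PROOF: For all pairs of pointers, test the constraints to which they are attached. Group the pointers with equal constraints, and let $q_J$ be the constraint of the first pointer in group $J$. The witnesses give disjoint sets $D_J$ with $q_J\in D_J$.

Say that $J$ *can relax* $c$ if some values of the pointers in $J$ satisfy every copy of $c$ through its blocking variables. Test whether $J$ can relax $q_J$. If not, drop this selector. Otherwise test which relation $q_J$ has, and restrict $D_J$ to the constraints with that relation that $J$ can relax. This gives (N3).

To derive (N2) for $c$, ask for its variables and for all blocking variables attached to it. If $c$ is violated, every copy has a true blocking variable. Their pointers lie in a single group $J$, so $J$ can relax $c$ and $q_J=c$.

In the IHS case the prime implicates have the required form, since that form is preserved by resolution. In the bijunctive case, a positive clause can occur only in the at most $k+1$ constraints violated by the all-zero assignment. For each of them, test whether it is selected. If so, delete it together with its selector. If not, remove it from the sets $D_J$ and test the values of its variables. These values satisfy it, and we replace it by the unit constraints that state them. Both operations preserve (N2) and (N3). Finally, add the empty clause with a constant selector. ■

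From now on, we delete $c$ from $D_l$ whenever $q_l\ne c$ becomes known, and close the branch if $D_l$ becomes empty.

Add constants $x_s=1$ and $x_t=0$. Let $G$ be the directed multigraph with an arc $u\to v$ for each implication, $s\to v$ for each positive unit, $u\to t$ for each negative unit, and $s\to t$ for the empty clause. "Negative clause" will now mean one with at least two positions.

The selected constraints have at most $K=O(k)$ clauses in total, each given by a term. The arcs among them are the *faults*. They are pairwise distinct, because the $D_l$ are disjoint. Arcs that we add later are never faults.

**Definition 4.** *A level consists of a multigraph $H\supseteq G$ on the same vertices, arc-disjoint simple $s$–$t$ paths $P_1,\dots,P_\lambda$ in $H$, a statement $\xi_v$ for each vertex, and a set of vertex-valued terms called alarms. The following must be known.*

- *(L1) $\xi_s$ holds, and $\xi_v$ implies $x_v$.*
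- *(L2) For each arc $u\to v$ of $H$, if $\xi_u$ holds, then $\xi_v$ holds, or the arc is a fault, or $u$ is an alarm.*

The initial level has $H=G$, $\xi=x$, no alarms, and the arc $s\to t$ as its only path. The algorithm keeps a stack of levels and uses two operations.

To *improve* a level is to add arcs that satisfy (L2) and to change the paths. Either $\lambda$ grows by one, or $\lambda$ stays the same, one fault leaves the paths, and no fault enters them.

To *push* is to create a level above the top one, with one more path, a stronger $\xi$, and at most $K$ additional alarms. The old top level *owns* these alarms. We push only with the following guarantee: if $\xi_z$ ever becomes known for one of these alarms $z$, then its owner can be improved.

Informally, a push assumes that certain vertices cannot be reached, and uses this to raise the flow. If one of them is reached later, that fact improves the lower level.

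```
input: the constraints and selectors of Lemma 3
stack := [initial level]
while true do
    sort the faults and alarms on each path        Paths of the top level
    if some path has neither then close the branch
    else if an alarm rings then
        discard the levels above its owner
        improve the owner                          Lemmas 7 and 11
    else if some loose path is far then
        improve the top level                      Lemma 6
    else if some path is loose then
        push a level                               Lemma 7
    else                                           The level is tight
        close, return a model, improve or push     Lemmas 10 and 11
```

**Fig. 1.** The refutation algorithm along one branch

We will push only when $\lambda\le K$. Hence there are at most $K+1$ levels and at most $K'=K+K^2$ faults and alarms. Each $\xi_v$ will be decided by at most $1+K^2$ atoms. Put $\Delta=(K'+2)(K+1)$.

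Call a path of $H$ *free* if none of its arcs is a fault and none of its vertices, except possibly the last, is an alarm.

**Lemma 4.** *For any fixed path of $H$ from $u$ to $v$ we can derive: if $\xi_u$ holds and the path is free, then $\xi_v$ holds.*

PROOF: Use induction along the path, with (L2). Freeness of a fixed path is decided by one atom for each fault and alarm. ■

We order each $P_i$ from $s$ to $t$. A round starts by testing which faults and alarms lie on each $P_i$ and sorting them. An alarm comes before the arc that leaves it.

If some path has neither faults nor alarms, Lemma 4 gives $\xi_t$ and the branch closes. If the first one on some path is an alarm $z$, Lemma 4 gives $\xi_z$, and we say that $z$ *rings*. The statement $\xi_z$ of its owner is weaker, so it is known too. Otherwise every $P_i$ has a first fault $e_i$, with tail $a_i$. Then $\lambda\le K$, and we know that

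$$\xi_v\text{ holds for every vertex } v\le a_i\text{ of }P_i.\tag{1}$$

The *residual graph* is obtained from $H$ by reversing the arcs of the paths. For a vertex $u$ on a path, let $cl(u)$ be the set of vertices reachable from $u$ in the residual graph. This set meets each $P_j$ in an initial segment, whose last vertex we call $g_j(u)$. Both $cl(u)$ and $g_j(u)$ grow as $u$ advances along a path. As usual, an $s$–$t$ walk in the residual graph gives $\lambda+1$ arc-disjoint paths.

By tests, find $w_j=\max_i g_j(a_i)$ for each $j$. Note that $w_j\ge a_j$. The path $P_j$ is *loose* if $w_j>a_j$, and the level is *tight* if no path is loose.

Fix a loose $P_j$, and let $i$ be the index found with $w_j=g_j(a_i)$. Let $z_1<\dots<z_n=t$ be the values of $g_j$ on $P_i$. Let $y_r$ be the first vertex of $P_i$ with $g_j(y_r)=z_r$, so that $y_1=s$. These two sequences are fixed. Define a term $M$ by $z_M=w_j$, and let the term $M'$ be the least index with $z_{M'}>a_j$. Then $M'\le M$ and $y_M\le a_i$. Test whether $M>M'+\Delta$, and if so call $P_j$ *far*.

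**Lemma 5.** *Let $\mu$ be a term for which $M'\le\mu\le M'+\Delta$ and $\xi_{z_\mu}$ are known. Then the level can be improved.*

PROOF: Find $\mu$ modulo $\Delta+1$ by tests. Cut $P_j$ into segments at the vertices $z_r$ with $r\equiv\mu$. The segment that contains $e_j$ ends at $z_\mu$, since $\mu-\Delta-1<M'\le\mu$. Let $\sigma$ be its number.

Apply Lemma 2 to $\sigma$ and to the numbers of the segments that contain a fault, or an arc leaving an alarm. We obtain a fixed set $S$ of segments. It contains segment $\sigma$, and all its other members are free.

For each segment in $S$, add an arc from its first vertex to its last, and reroute $P_j$ through these arcs. They satisfy (L2). For segment $\sigma$ this is because $\xi_{z_\mu}$ holds, and for the others it is Lemma 4. The fault $e_j$ is now known to lie on no path. ■

**Lemma 6.** *If some path is far, the level can be improved.*

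PROOF: Divide the indices $1,2,\dots$ into consecutive *windows* of length $\lambda+1$. For a window $\{r+1,\dots,r+\lambda+1\}$ with $r+\lambda+1\le n$, put $U=cl(y_{r+\lambda+1})\setminus cl(y_r)$, where $cl(y_0)=\emptyset$. We claim that $H[U]$ contains a path from some $y_h$ to some $z_{h'}$, with both indices in the window. This is a fact about fixed graphs, so it needs no derivation.

For each $h$ in the window take a residual path from $y_h$ to $z_h$. It lies in $cl(y_h)\setminus cl(y_{h-1})$, because $z_h\notin cl(y_{h-1})$. These $\lambda+1$ paths are therefore disjoint and lie in $U$.

Let $X$ be the set of vertices reachable in $H[U]$ from the $y_h$ of the window. If the claim fails, each of the residual paths leaves $X$. It can only do so by reversing an arc of some $P_l$ that enters $X$ from $U\setminus X$. But $P_l$ meets $U$ in a subpath, and this subpath stays in $X$ once it enters. So there are at most $\lambda$ such arcs, a contradiction.

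Fix one path as in the claim for each window. These paths are disjoint, since the sets $U$ are. Consider the first $K'+1$ windows whose indices are all at least $M'$. Their numbers are terms, and their indices are at most $M'+\Delta<M$. Test them against the numbers of the windows whose paths contain a fault or an alarm.

One of the $K'+1$ paths is found to be free. It starts at a vertex $y_h\le y_M\le a_i$. By (1) and Lemma 4, $\xi$ holds at its end $z_\mu$, and Lemma 5 applies. ■

**Lemma 7.** *If some path is loose and none is far, we can push a level.*

PROOF: Let $W=\bigcup_l cl(a_l)$, and define $\xi'_v$ as $\xi_v\wedge(v\in W)$. The new alarms are the vertices $w_j$ of the loose paths. The guarantee follows from Lemma 5 with $\mu=M$.

The set $W$ meets each $P_l$ in the vertices up to $w_l$. An arc of $H$ that leaves $W$ must lie on some $P_l$, so its tail is $w_l$. Either $w_l$ is an alarm or the arc is $e_l$. Hence the old arcs satisfy (L2) for $\xi'$.

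Choose one loose path and add the arcs $z_r\to y_{r+1}$ for $r<n$. If $r<M$, then $y_{r+1}\le a_i$, so $\xi'$ holds at the head by (1). If $r=M$, the tail is an alarm. If $r>M$, the tail is outside $W$. So these arcs satisfy (L2) as well.

The residual graph now has a walk through $s=y_1,z_1,y_2,\dots,z_n=t$, which gives $\lambda+1$ paths. ■

## 5 Refuting a Tight Level

Now suppose that $g_j(a_i)\le a_j$ is known for all $i,j$. The first faults then form a cut, and we study the assignment that it defines.

Call an arc of $H$ *spare* if it lies on none of the paths $P_i$. Let $\alpha_i(v)$ be the first vertex of $P_i$ from which $v$ can be reached by spare arcs, or $\infty$ if there is none. Let $\omega_v$ be the statement that $\alpha_i(v)\le a_i$ for some $i$.

**Lemma 8.** *We can derive that a vertex $v$ of $P_j$ satisfies $\omega_v$ if and only if $v\le a_j$. We can also derive that the only arcs $u\to v$ of $H$ with $\omega_u\wedge\neg\omega_v$ are $e_1,\dots,e_\lambda$.*

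PROOF: If $v\le a_j$, then $\alpha_j(v)\le a_j$. Conversely, $\alpha_i(v)\le a_i$ gives $v\in cl(a_i)$, so $v\le g_j(a_i)\le a_j$. This also settles the arcs on the paths. For a spare arc $u\to v$ we have $\alpha_i(v)\le\alpha_i(u)$ for all $i$. ■

In particular, $\omega_s$ and $\neg\omega_t$ hold, and $\omega$ satisfies the arcs of all unselected constraints.

A clause of the relation of $q_l$ is *critical* if the corresponding term is one of the $e_j$. In the bijunctive case we also test $\alpha_i(v)\le a_i$ for every variable $v$ of $q_l$ and every $i$. A negative clause that these tests show to be violated by $\omega$ is critical too.

**Lemma 9.** *In the bijunctive case, assume it is known that $\omega$ satisfies all unselected constraints. In both cases, after some deletions, every $D_l$ with more than one element has a linear order with the following property. For each critical clause there is an assignment $\varepsilon$ to its positions such that $\varepsilon$ and its complement both satisfy the clause, and it is known for each $c\in D_l$ that:*

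- *if $c<q_l$, then $\omega$ gives this clause of $c$ the values $\varepsilon$;*
- *if $c>q_l$, then $\omega$ gives it the complementary values.*

*In the IHS case, $\varepsilon$ is always $(1,1)$, and the order follows each path that carries a critical arc of $q_l$.*

PROOF: We first find an order for each critical clause separately. Note that if $q_l=c$, every other member of $D_l$ is unselected.

Suppose that the clause is $e_j$. Delete the members of $D_l$ whose corresponding arc is not on $P_j$, and order the rest along $P_j$. Lemma 8 gives the property with $\varepsilon=(1,1)$. If the clause is a unit, at most one member remains, since $P_j$ has only one arc at $s$ and one at $t$.

Suppose that the clause is $\neg u\vee\neg v$, with $\alpha_i(u)\le a_i$ and $\alpha_j(v)\le a_j$ known. Associate with each member of $D_l$ its pair $(\alpha_i(u),\alpha_j(v))$. If the pair of $c'\ne c$ is coordinatewise at most that of $c$, then $q_l=c$ would make $\omega$ violate $c'$. In that case delete $c$.

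When no such deletion is left, order $D_l$ by the first coordinate. The second coordinate then decreases. For members before $q_l$ we get $\omega_u$, and hence $\neg\omega_v$. For members after $q_l$ we get $\omega_v$, and hence $\neg\omega_u$.

Now take two critical clauses, each with two positions. They are edges of the Gaifman graph, or of the arrow graph in the IHS case. By $2K_2$-freeness, a position of the first is equal or adjacent to a position of the second. So some pair of values cannot occur at these positions, under $\omega$, in an unselected constraint.

A member other than $q_l$ lies before or after $q_l$ in each of the two orders. We have just excluded one of these four combinations. Delete every $c$ relative to which some member of $D_l$ has that combination. The opposite combination then disappears too, as we see by exchanging the two members. Hence the two orders are equal or opposite.

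In the IHS case the excluded pair is $(1,0)$ or $(0,1)$, so the orders are equal. In the bijunctive case, reversing an order only complements $\varepsilon$. If there is no critical clause, any order will do. ■

**Lemma 10.** *In the IHS case, at a tight level we can close the branch, find a model of $\Phi$, or improve the level.*

PROOF: Apply Lemma 9. Let $c_l$ be the least element of $D_l$. Let $\hat a_i$ be the value that $a_i$ takes when its selector has its least value. Then $\hat a_i\le a_i$ is known.

If $g_j(\hat a_i)>\hat a_j$ for some $i,j$, we derive $a_j\ge g_j(a_i)\ge g_j(\hat a_i)>\hat a_j$. So we can delete the least value of the selector of $e_j$. Repeat this as long as possible.

The fixed set $\hat W=\bigcup_i cl(\hat a_i)$ now meets each $P_j$ in the vertices up to $\hat a_j$. It contains $s$ but not $t$, and the arcs leaving it belong to the constraints $c_l$. Consider the assignment that is true exactly on $\hat W$. If it satisfies all constraints other than the $c_l$, (N3) gives a model. Otherwise one of these other constraints, say $c$, has a negative clause whose variables all lie in $\hat W$. Test their values under $x$.

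Suppose that $x_v=0$ for one of them, with $v\in cl(\hat a_i)$. Add the arcs $s\to\hat a_i$ and $v\to t$. They satisfy (L2), by (1) and (L1), and they create a residual $s$–$t$ walk. This improves the level.

If all the values are 1, then $c$ is selected, and tests find $l$ with $q_l=c$. The set $D_l$ becomes $\{c\}$. It had at least two elements, since $c\ne c_l$. We then start the argument again, which can happen at most $k$ times. ■

**Lemma 11.** *In the bijunctive case, at a tight level we can close the branch, find a model of $\Phi$, or push a level.*

PROOF: Write each negative clause as an ordered pair $(u,v)$. For each $i,j$, consider the clauses with $\alpha_i(u)\le a_i$. List the $K+1$ of them with the least $\alpha_j(v)$, or all of them if there are fewer. Ties are broken in a fixed way, so each entry is a term. Test whether each entry exists, whether it has $\alpha_j(v)\le a_j$, and whether its constraint is selected.

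*Case 1: no entry has $\alpha_j(v)\le a_j$ and is unselected.* We first derive that $\omega$ satisfies all unselected constraints. Suppose that it violates a clause $(u,v)$, with $\alpha_i(u)\le a_i$ and $\alpha_j(v)\le a_j$. Read the pointer of $a_i$, which fixes the list. If the clause is on the list, it is selected. Otherwise all $K+1$ entries are violated, hence selected. This is impossible, since only $K$ clauses are selected.

Apply Lemma 9. We form a 2-CNF $\Psi$ whose variables are the statements $\omega_v$ and the thresholds $q_l>c$, for $c\in D_l$. The statement $q_l<c$ is false for the least $c$, and is otherwise a negated threshold. The clauses of $\Psi$ are:

- $\omega_s$ and $\neg\omega_t$;
- the clauses saying that the thresholds of each $q_l$ are monotone and that the last one is false;
- the implications of Lemma 9, one for each position of a critical clause;
- all clauses of all constraints, applied to $\omega$, except the critical clauses of the members of the $D_l$.

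All these clauses are known. A model of $\Psi$ chooses some $c_l\in D_l$ for each $l$ and satisfies every other constraint, so (N3) gives a model of $\Phi$. If $\Psi$ is unsatisfiable, it has a polynomial-size resolution refutation whose clauses have at most two literals. These clauses are local statements, so the branch closes.

*Case 2: some entry $C$, on a list for the index $j$, has $\alpha_j(v)\le a_j$ and is unselected.* Apply Lemma 2 to its constraint and the selectors. This gives a fixed family of negative clauses that contains $C$ and is known to contain no selected clause. Number those with finite $\alpha_j(v)$ as $(u_r,v_r)$, so that $z_r=\alpha_j(v_r)$ is nonincreasing in $r$.

For each $i$, the last $r$ with $\alpha_i(u_r)\le a_i$ is a term, which we set to 0 if there is none. By tests, find the largest of these terms. Call it $M$, and let $i$ be its index. Since $M$ is at least the number of $C$, we know that

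$$\alpha_i(u_M)\le a_i,\qquad z_M\le a_j,\qquad \neg\omega_{u_r}\ \text{ for } r>M.$$

Put $y_r=\alpha_i(u_r)$. Keep only the indices $r$ for which $y_r$ is finite and smaller than all later $y_{r'}$. The index $M$ is kept. For each kept $r$, fix a path $Q_r$ of spare arcs from $y_r$ to $u_r$. These paths are disjoint: if $Q_r$ met a later $Q_{r'}$, we would have $y_{r'}\le y_r$.

Apply Lemma 2 to $M$ and to the indices of the paths $Q_r$ that contain a fault or an alarm. We are left with a fixed set of indices that contains $M$ and in which every other $Q_r$ is free. Renumber it as $1,\dots,n$.

The new level has $\xi'_v=\xi_v\wedge\omega_v$, the new alarm $u_M$, and the new arcs

$$s\to y_1,\qquad u_r\to y_{r+1}\ \ (r<n),\qquad u_n\to t.$$

The old arcs satisfy (L2) by Lemma 8. A new arc with tail $s$, or with tail $u_r$ for $r<M$, has its head at or before $a_i$, where $\xi'$ holds. The tail $u_M$ is an alarm. The later tails falsify $\omega$. So (L2) holds. The new arcs and the paths $Q_r$ form a residual $s$–$t$ walk, which gives $\lambda+1$ paths.

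It remains to prove the guarantee. Suppose that $\xi_{u_M}$ becomes known. For $r<M$ we get $\xi_{u_r}$ from (1) and Lemma 4. The clauses are unselected, so (L1) and (N2) give $\neg\xi_{v_r}$ for all $r\le M$. Add to the owner the arcs

$$s\to z_n,\qquad v_r\to z_{r-1}\ \ (r>1),\qquad v_1\to t.$$

For $r\le M$, the tail $v_r$ falsifies $\xi$. Every other new arc has its head at or before $z_M\le a_j$ on $P_j$, where $\xi$ holds. So (L2) holds again. Together with spare paths from each $z_r$ to $v_r$, the new arcs form a residual $s$–$t$ walk. This improves the owner. ■

## 6 Main Results

**Theorem 2.** *Let $\Gamma$ be tame. Every unsatisfiable $k$-blocked formula of size $N$ over $\Gamma$ has a resolution refutation of size $2^{k^{O(k)}}N^{O(1)}$. A model or such a refutation can be found in time $2^{k^{O(k)}}N^{O(1)}$.*

PROOF: We first bound the number of rounds in Fig. 1. At one level, $\lambda$ increases at most $K$ times. While $\lambda$ is unchanged, each improvement removes a different fault from the paths. So a level is improved at most $(K+1)^2$ times.

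Record, from the bottom of the stack to the top, how often each level has been improved. A push extends this sequence. An improvement increases one entry and discards the later ones. Thus the sequence increases lexicographically. Its length is at most $K+1$, so there are $K^{O(K)}$ rounds.

Each round makes $K^{O(1)}$ tests, adds $O(N)$ arcs, and derives a number of statements polynomial in the size of the current graph. If no branch finds a model, we have a test refutation, and Lemma 1 applies. All the steps, including the translation, can be carried out in time polynomial in the size bound.

In the bijunctive case we assumed an assignment violating at most $k+1$ constraints. To obtain it, insert the constraints one at a time, each with all its copies, and run the algorithm after each insertion. A model of the previous formula violates at most $k$ of its constraints, since only $k$ blocking variables are true. Hence it violates at most $k+1$ constraints of the next formula. We end with a model of $\Phi$ or a refutation of a subformula. ■

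**Theorem 3.** *Let $\Gamma$ be a language.*

1. *Suppose that $\Gamma$ is tame. In every run of Fu&Malik or WPM1 on a formula with $m$ constraints over $\Gamma$, any core found after $k$ iterations has, together with the hard part, a resolution refutation of size $2^{k^{O(k)}}m^{O(1)}$. If the formula has finite cost $k$, the same bound holds for all the refutations of the run together.*
2. *Suppose that $\Gamma$ is not tame and that W[1] ⊄ para-coNP. Take any propositional proof system, any computable $f$ and any constant $d$. Then there is an unweighted formula over $\Gamma$, with $m$ soft constraints and some cost $k$, on which every run of Fu&Malik needs refutations of total size greater than $f(k)m^d$.*

PROOF: In part 1, the core and the hard part form a $k$-blocked formula of size $2^{O(k)}m^{O(1)}$, so Theorem 2 applies. Each iteration lowers the cost by at least one, so a formula of cost $k$ yields at most $k$ cores.

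Suppose that part 2 fails. An unweighted formula of cost greater than $k$ has a subformula of cost exactly $k+1$, since deleting a constraint lowers the cost by at most one. This subformula, the $k+1$ cores of a suitable run, and their refutations certify that the cost exceeds $k$. The certificate can be checked in time polynomial in $m$ and $f(k+1)$. So the W[1]-hard problem of Theorem 1 is in para-coNP, contrary to the assumption. ■

Under the assumption of part 2, the theorem confirms in a precise form the suggestion of [3] that the hardness of individual cores is not the whole story. The cores of a Horn formula are refuted by unit propagation, yet Horn clauses with at most three literals are not tame. Unit clauses together with $(a=b)\wedge(c=d)$ are not tame either, although all their cores are 2-CNF formulas. If we connect the two equalities by adding $\neg a\vee\neg c$ to the relation, the language becomes tame, and every core sequence has fixed-parameter resolution proofs.

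The upper bound is unconditional, but it is doubly exponential in $k$. It shows what a clause-learning solver can do with suitable decisions and restarts [14], and says nothing about a particular heuristic.

We also leave open the case of PM2, the other algorithm of [3]. Our simulation relies on having a separate set of blocking variables for each core, which makes "$p_l\in S$" a conjunction of literals. PM2 shares its blocking variables among the cores, and we do not know whether it satisfies the same bound.

## References

1. Alon, N., Yuster, R., Zwick, U.: Color-coding. J. ACM 42(4), 844–856 (1995)
2. Alòs, J., Ansótegui, C., Torres, E.: Revisiting SAT-based solvers: MaxSAT rules and core sequences. J. Artif. Intell. Res. (2026)
3. Ansótegui, C., Bonet, M.L., Levy, J.: Solving (weighted) partial MaxSAT through satisfiability testing. In: SAT 2009. LNCS, vol. 5584, pp. 427–440. Springer (2009)
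4. Bacchus, F., Narodytska, N.: Cores in core based MaxSat algorithms: An analysis. In: SAT 2014. Springer (2014)
5. Beyersdorff, O., Galesi, N., Lauria, M., Razborov, A.A.: Parameterized bounded-depth Frege is not optimal. ACM Trans. Comput. Theory 4(3), article 7 (2012)
6. Bonacina, I., Levy, J., Liberal, I.M.: Beyond core-guided MaxSAT. In: SAT 2026. LIPIcs, doi:10.4230/LIPIcs.SAT.2026.9 (2026)
7. Cai, S., Li, Z.: Short resolution refutations for CNFs with bounded weighted incidence treewidth. arXiv:2610.02047 (2026)
8. Dantchev, S., Martin, B., Szeider, S.: Parameterized proof complexity. In: FOCS 2007 (2007)
9. Flum, J., Grohe, M.: Parameterized Complexity Theory. Springer (2006)
10. Fu, Z., Malik, S.: On solving the partial MAX-SAT problem. In: SAT 2006. LNCS, vol. 4121, pp. 252–265. Springer (2006)
11. Katsirelos, G.: An analysis of core-guided maximum satisfiability solvers using linear programming. In: SAT 2023. LIPIcs, vol. 271, article 12 (2023)
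12. Kim, E.J., Kratsch, S., Pilipczuk, M., Wahlström, M.: Flow-augmentation I: Directed graphs. arXiv:2111.03450
13. Kim, E.J., Kratsch, S., Pilipczuk, M., Wahlström, M.: Flow-augmentation III: Complexity dichotomy for Boolean CSPs parameterized by the number of unsatisfied constraints. arXiv:2207.07422
14. Pipatsrisawat, K., Darwiche, A.: On the power of clause-learning SAT solvers as resolution engines. Artif. Intell. 175(2), 512–525 (2011)
15. Razgon, I., O'Sullivan, B.: Almost 2-SAT is fixed-parameter tractable. J. Comput. Syst. Sci. 75(8), 435–450 (2009)
16. Reed, B., Smith, K., Vetta, A.: Finding odd cycle transversals. Oper. Res. Lett. 32(4), 299–301 (2004)
17. Sokolov, D.: Dag-like communication and its applications. In: CSR 2017. Springer (2017)
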